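\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\ufp}{\operatorname{ufp}}
\newcommand{\hc}{\widehat{c}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\br}{\overline{r}}
\newcommand{\CH}{\textsf{CompHorner}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{The Optimal Constant for Faithful Rounding\\ in the Compensated Horner Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider binary floating point arithmetic with rounding to nearest, unit roundoff $\uu$, and no underflow or overflow. Langlois and Louvet proved that the compensated Horner algorithm evaluates a polynomial of degree $n$ faithfully when the condition number is below about $1/(8n^2\uu)$. For the same algorithm we raise this bound to about $49/(72(n+3)^2\uu)$, and we prove that the constant $49/72$ is optimal. Explicit unfaithful evaluations attain it asymptotically along a sequence of degrees and precisions. They come within a factor $100/49+o(1)$ of the bound whenever $n\to\infty$ and $n^3\uu\to0$, and within $5\%$ of it for degree $608$ in double precision. We also lower the leading constant of the classic accuracy bound from $4$ to its optimal value $3/4$.
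\end{abstract}

\section{Introduction}

\subsection{Motivation}

The compensated Horner algorithm \CH{} of Graillat, Langlois and Louvet \cite{GLL05,GLL09} recovers the rounding errors of Horner's rule and uses them to correct its result. For a polynomial $p$ of degree $n$, the corrected value $\br$ satisfies
\begin{equation}\label{eq:oldacc}
\frac{|\br-p(x)|}{|p(x)|}\le \uu+\gamma_{2n}^2\cond(p,x),
\qquad \gamma_{2n}=\frac{2n\uu}{1-2n\uu}.
\end{equation}
Langlois and Louvet \cite{LL06} showed that $\br$ is a faithful rounding of $p(x)$ as soon as
\begin{equation}\label{eq:old}
\cond(p,x)<\frac{1-\uu}{2+\uu}\,\uu\,\gamma_{2n}^{-2}\approx\frac1{8n^2\uu}.
\end{equation}

Later work has widened the scope of these results. Lange and Rump \cite{LR20} give faithfulness conditions of the same type for general expressions evaluated in a pair arithmetic, and Cameron and Graillat \cite{CG22} give a running error bound for complex data. Rump, B\"unger and Jeannerod \cite{RBJ16} replace $\gamma_{2n}$ by $2n\uu$ in the analysis of Horner's rule for moderate $n$, which changes only higher order terms. Double-word arithmetic \cite{JMP17} has an error bound linear in $n$, but it is a different and more expensive computation. For \CH{} we know of no published condition with a larger leading term than (\ref{eq:old}), and of no proof that its factor $n^2$ is necessary.

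This paper asks how far (\ref{eq:old}) can be pushed without changing the algorithm. In the absence of underflow and overflow, we prove that $\br$ is faithful if
\begin{equation}\label{eq:new}
\cond(p,x)+1\le\frac{1-7n\uu}{C_n\,\uu},
\qquad C_n=\min\Big\{2n^2+n-2,\ \frac{72}{49}(n+3)^2\Big\}
\end{equation}
(Theorem~\ref{th:main} in Section~\ref{sec:apriori}). This condition holds whenever (\ref{eq:old}) does, and its leading constant is $49/9$ times larger. The same analysis replaces $\gamma_{2n}^2\approx4n^2\uu^2$ in (\ref{eq:oldacc}) by about $\frac34n^2\uu^2$ for large degrees and condition numbers (Theorem~\ref{th:acc}).

We then construct evaluations which show that neither $49/72$ nor $3/4$ can be improved in a statement valid for all degrees and precisions (Theorem~\ref{th:ex} and Corollary~\ref{cor:opt} in Section~\ref{sec:ex}). Optimality is thus meant asymptotically, as it is for complex multiplication in \cite{BPZ07}. Section~\ref{sec:num} gives values for double precision.

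A factor $4$ of the gain comes from two elementary facts, familiar from the analysis of summation. The correcting term grows only gradually, and the partial sums of a cancelling sum are at most about half the sum of the absolute values. To reach the optimal constant we must follow the position of each intermediate result between consecutive powers of two. We do so with the unit in the first place of Rump, Ogita and Oishi \cite{ROO08}, which Rump \cite{Ru12} used to obtain sharp bounds for summation. The new difficulty is that every multiplication by $x$ moves these positions.

\subsection{Notations}

The set $\F$ consists of the binary floating point numbers of a fixed precision. The unit roundoff $\uu$ is a power of two, and the elements of $\F$ in $[1,2]$ are $2\uu$ apart. We exclude underflow and overflow, that is, we take the exponent range to be unbounded. Rounding to nearest is written $\fl$, and $\oplus,\otimes$ are the rounded operations. A number $f\in\F$ is a \emph{faithful rounding} of a real $r$ if the closed interval with endpoints $f$ and $r$ contains no other element of $\F$.

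For $r\neq0$, $\ufp(r)$ is the largest power of two not exceeding $|r|$, and $\ufp(0)=0$. We have
\begin{equation}\label{eq:model}
|\fl(r)-r|\le\uu\ufp(r)\le\uu\ufp(\fl(r)).
\end{equation}
Throughout, $x\in\F$ and $p$ has degree $n\ge1$. Its coefficients $b_k\in\F$ are numbered in the order in which Horner's rule reads them:
\[
p(x)=\sum_{k=0}^nb_kx^{n-k},\qquad
\tp(x)=\sum_{k=0}^n|b_k||x|^{n-k},\qquad
\cond(p,x)=\frac{\tp(x)}{|p(x)|}.
\]
The condition number is infinite when $p(x)=0$.

All our leading constants come from the function
\[
U(N)=\int_0^N\ufp(t)\,dt=Y\Big(N-\frac23Y\Big),\qquad Y=\ufp(N).
\]
For $N/Y$ in $[1,\frac76)$, $[\frac76,\frac53)$ and $[\frac53,2)$, the number $\ufp(U(N))$ equals $Y^2/4$, $Y^2/2$ and $Y^2$ respectively. Hence
\begin{equation}\label{eq:U}
U(N)\le\frac38N^2,\qquad
\frac9{50}N^2\le\ufp(U(N))\le\omega N^2,\qquad\text{where }\omega:=\frac{18}{49}.
\end{equation}

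\section{From the compensated Horner algorithm to an extremal problem}

In this section we bound the error in the correcting term by an explicit sum, and then estimate that sum. We assume $x\ne0$, since the evaluation at $0$ is exact, and $7n\uu<1$.

\subsection{The algorithm and its error}

The error free transformations \textsf{TwoSum} and \textsf{TwoProd} return the rounded sum or product of two floating point numbers together with its exact rounding error, which lies in $\F$ \cite{ORO05}.

\begin{algorithm}[\cite{GLL05,LL06}]\label{alg}
Compensated Horner algorithm, written as one loop.
\begin{tabbing}
\quad\=\quad\=\kill
function $\br=\CH(p,x)$\\
\>$s_0=b_0$; \ $\hc_0=0$\\
\>for $k=1:n$\\
\>\>$[h_k,\pi_k]=\textsf{TwoProd}(s_{k-1},x)$; \ $[s_k,\sigma_k]=\textsf{TwoSum}(h_k,b_k)$\\
\>\>$d_k=\pi_k\oplus\sigma_k$; \ $m_k=\hc_{k-1}\otimes x$; \ $\hc_k=m_k\oplus d_k$\\
\>end\\
\>$\br=s_n\oplus\hc_n$
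\end{tabbing}
\end{algorithm}

Since $s_k=s_{k-1}x+b_k-\pi_k-\sigma_k$, we have $p(x)=s_n+c$ with $c=\sum_{k=1}^n(\pi_k+\sigma_k)x^{n-k}$. The error before the last rounding is $\Delta=p(x)-(s_n+\hc_n)=c-\hc_n$, and telescoping gives
\begin{equation}\label{eq:Delta}
\Delta=\sum_{k=1}^nx^{n-k}\big[(\pi_k+\sigma_k-d_k)+(\hc_{k-1}x-m_k)+(m_k+d_k-\hc_k)\big].
\end{equation}
Put $w_k=|x|^{n-k}$, $\eta=(1+\uu)^{2n}\le1/(1-2n\uu)$, and
\[
H=\max_{1\le k\le n}w_k\max(|h_k|,|s_k|)>0.
\]

\begin{lemma}\label{lem:H}
We have $H\le\dfrac{\tp(x)+|p(x)|}{2(1-2n\uu)}$.
\end{lemma}

\begin{proof}
Let $P_k=\sum_{j\le k}b_jx^{n-j}$. Adding the inequalities $|P_k|\le\sum_{j\le k}|b_j|w_j$ and $|P_k|\le|p(x)|+\sum_{j>k}|b_j|w_j$ gives $2|P_k|\le\tp(x)+|p(x)|$. The numbers $h_kx^{n-k}$ and $s_kx^{n-k}$ differ from $P_{k-1}$ and $P_k$ by at most $2n$ terms $\pi_jx^{n-j}$ or $\sigma_jx^{n-j}$. By (\ref{eq:model}), each such term is at most $\uu H$ in absolute value. So $H\le\max_k|P_k|+2n\uu H$.
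\end{proof}

The following quantities depend on the coefficients only through $H$:
\begin{equation}\label{eq:E}
g_k=\ufp\Big(\frac H{w_k}\Big),\quad
A_k=\sum_{j=1}^kw_jg_j,\quad
f_k=w_k\ufp\Big(\frac{\eta A_k}{w_k}\Big),\quad
E=\sum_{k=1}^nf_k+\frac{A_n}4.
\end{equation}

\begin{lemma}\label{lem:Delta}
We have $|\Delta|\le4\uu^2E$ and $|\Delta|\le(2n^2+n-2)\,\eta H\uu^2$.
\end{lemma}

\begin{proof}
By (\ref{eq:model}), $|\pi_k+\sigma_k|\le2\uu g_k$. The right-hand side is a power of two, so $|d_k|\le2\uu g_k$ and $|\pi_k+\sigma_k-d_k|\le\uu^2g_k$. An induction gives $w_k|\hc_k|\le2\uu(1+\uu)^{2k}A_k$, together with
\[
w_k|\hc_{k-1}x|\le2\uu\eta A_{k-1},\qquad w_k|m_k+d_k|\le2\uu\eta A_k.
\]
After multiplication by $w_k$, the three errors of step $k$ in (\ref{eq:Delta}) are therefore at most $\uu^2w_kg_k$, $2\uu^2f_k$ and $2\uu^2f_k$. This proves the first bound.

As $w_kg_k\le H$, they are also at most $\uu^2H$, $2(k-1)\eta H\uu^2$ and $2k\eta H\uu^2$. The last two errors vanish for $k=1$. Summing proves the second bound.
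\end{proof}

\subsection{The extremal problem}

When $x=1$, the sum $E$ is close to $g_1U(n)$. We show that no other $x$ gives leading constants larger than the upper bounds in (\ref{eq:U}). The main step is the following continuous version, which is proved in the Appendix.

\begin{lemma}\label{lem:cont}
Let $H,N>0$, let $w(t)=w(0)e^{\nu t}>0$ with $\nu$ real, and let $T=|\nu|N$. Define
\[
A(t)=\int_0^tw\ufp(H/w),\qquad F=\int_0^Nw\ufp(A/w).
\]
\begin{enumerate}[i)]
\item $F\le\frac38HN^2$, and every $G\in2^{\Z}w(N)$ with $G\le F$ satisfies $G\le\omega HN^2$.
\item If $T\ge0.1$, then $F\le\omega HN^2$.
\item If $T\ge2.7$, then $F\le0.326\,HN^2$.
\end{enumerate}
\end{lemma}

We use it when $|x|$ is close to a power of two. For the other arguments it is enough to group the steps by four. Write $\psi(t)=2^{-\{t\}}$, where $\{t\}$ is the fractional part of $t$, so that
\begin{equation}\label{eq:psi}
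w\ufp(B/w)=B\,\psi(\log_2(B/w))\qquad(B,w>0).
\end{equation}

\begin{lemma}\label{lem:four}
If $\frac16\le|\theta|\le\frac12$, then $\sum_{j=0}^3\psi(t+j\theta)\le\frac{24}7$ for every real $t$.
\end{lemma}

\begin{proof}
Reversing the order of the terms, we may assume $\theta>0$. When $t$ decreases, the sum increases until one of the points $t+i\theta$ is an integer. So it suffices to bound $\sum_j\psi((j-i)\theta)$ for $0\le i\le3$. On each of the intervals $(\frac16,\frac13)$ and $(\frac13,\frac12)$ this is a sum of exponentials in $\theta$, hence convex. Since $\psi$ is upper semicontinuous, only $\theta=\frac16,\frac13,\frac12$ remain. There the sum is at most
\[
1+2^{-1/6}+2^{-1/3}+2^{-1/2},\qquad 2+2^{-1/3}+2^{-2/3},\qquad 2+\sqrt2,
\]
and these three numbers are below $3.424<24/7$.
\end{proof}

\begin{lemma}\label{lem:E}
We have $E\le\frac38\eta H(n+3)^2$ and $\ufp(E)\le\omega\eta^2H(n+3)^2$.
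\end{lemma}

\begin{proof}
For fixed $H$, the numbers $A_k$, $f_k$ and $E$ are unchanged when $x$ is multiplied by $\pm2^j$. So we assume $x=2^\theta$ with $|\theta|\le\frac12$. Both claims hold whenever
\begin{equation}\label{eq:strong}
E\le\omega\eta H(n+3)^2.
\end{equation}

\emph{Case $|\theta|\ge\frac16$.} Let $\mu=6/7$ and write $n=r+4m$ with $0\le r\le3$. Split the indices larger than $r$ into $m$ blocks of four. By (\ref{eq:psi}) and Lemma~\ref{lem:four}, $A_{r+4i}\le H(r+4\mu i)$. For the same reason, the $f_k$ of block $i$ have sum at most $4\mu\eta H(r+4\mu i)$. With $L=r+4\mu m\le\mu n+\frac37$, we obtain
\[
\frac E{\eta H}\le\frac{r(r+1)}2+\sum_{i=1}^m4\mu(r+4\mu i)+\frac L4
=\frac{L^2}2+\frac r2+8\mu^2m+\frac L4
\le\frac12\Big(L+2\mu+\frac14\Big)^2.
\]
Since $\frac37+\frac14<\mu$ and $\mu^2/2=\omega$, this gives (\ref{eq:strong}).

\emph{Case $|\theta|<\frac16$.} Let $\lambda=|\ln x|$ and $M=n+\frac32$. Set $W(t)=x^{n-t}$ if $x\le1$, and $W(t)=x^{n-1-t}$ if $x>1$. On $[k-1,k]$ the maximum of $W$ is $w_k$, and its integral is at least $e^{-\lambda/2}w_k$. Therefore $B(t)=\int_0^tW\ufp(H/W)$ satisfies $B(t)\ge e^{-\lambda/2}A_k$ for $t\ge k$.

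Let $\gamma=\eta e^{\lambda/2}/x$. On $[k,k+1]$, with $1\le k\le n$, the maximum of $W$ is $w_k/x$, so $\gamma B/W\ge\eta A_k/w_k$. The integral of $W\ufp(\gamma B/W)$ over this interval is thus at least $e^{-\lambda/2}f_k/x$. On $[n+1,M]$ the same integrand is at least $\gamma B/2\ge A_n/(2x)$.

We apply Lemma~\ref{lem:cont} to $w(t)=W(t/\gamma)$ and $N=\gamma M$. Then $T=\lambda M$, $A(t)=\gamma B(t/\gamma)$, and
\[
F=\gamma\int_0^MW\ufp(\gamma B/W)\ge\frac{\gamma e^{-\lambda/2}}xE=\frac{\eta E}{x^2}.
\]
As $N^2=\eta^2e^\lambda M^2/x^2$, this reads
\[
E\le\frac F{HN^2}\;\eta He^{\lambda}M^2.
\]
If $T\ge2.7$, then (\ref{eq:strong}) follows from iii), because $0.326\cdot2^{1/6}<\omega$. If $T<2.7$, then $e^{\lambda/2}M\le(1+0.52\lambda)M\le n+3$. Hence ii) gives (\ref{eq:strong}) for $T\ge0.1$, and i) gives the first claim for $T<0.1$.

For the second claim when $T<0.1$, note that $w(N)=e^{-\lambda/2}/x^2$. So $G=\ufp(E)\,w(N)\le F$, and i) yields $\ufp(E)\le\omega\eta^2He^{3\lambda/2}M^2$. Finally $e^{3\lambda/4}M\le M+T\le n+3$.
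\end{proof}

\section{A sharper \emph{a priori} condition for faithful rounding}\label{sec:apriori}

The first estimate of Lemma~\ref{lem:E} governs the accuracy of the result. The second one governs its faithfulness.

\subsection{Accuracy of the corrected result}

\begin{theorem}\label{th:acc}
Let $p$ have degree $n\ge1$ and coefficients in $\F$, let $x\in\F$, and assume $7n\uu<1$. In the absence of underflow and overflow, $\br=\CH(p,x)$ satisfies
\[
|\br-p(x)|\le\uu|p(x)|+\frac34\,\frac{(n+3)^2\uu^2}{1-5n\uu}\,\big(\tp(x)+|p(x)|\big).
\]
\end{theorem}

\begin{proof}
Since $\br=\fl(p(x)-\Delta)$, we have $|\br-p(x)|\le\uu|p(x)|+(1+\uu)|\Delta|$. Lemmas~\ref{lem:Delta} and~\ref{lem:E} give $|\Delta|\le\frac32\eta H(n+3)^2\uu^2$. We conclude with Lemma~\ref{lem:H} and $(1+\uu)\eta/(1-2n\uu)\le1/(1-5n\uu)$.
\end{proof}

\subsection{The condition for faithful rounding}

The proof of (\ref{eq:old}) uses a criterion of Rump, Ogita and Oishi \cite{ROO08}, which compares $|\Delta|$ with $\frac\uu2|\br|$. The gaps of $\F$ are powers of two, so in fact only $\ufp(\Delta)$ matters.

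\begin{lemma}\label{lem:faith}
Let $r\ne0$ and $\Delta$ be real. If $(2+\uu)\ufp(\Delta)\le\uu|r|$, then $\fl(r-\Delta)$ is a faithful rounding of $r$.
\end{lemma}

\begin{proof}
The hypothesis implies $|\Delta|<|r|$, so $\br=\fl(r-\Delta)\ne0$. Suppose that $\br$ is not faithful. Then one of its two neighbours $f\in\F$ lies between $\br$ and $r$, possibly at $r$. The gap $\delta=|f-\br|$ is a power of two, and $|f|\le\delta/\uu$. As $r-\Delta$ rounds to $\br$, we have $|\Delta|\ge\delta/2+|r-f|$. Hence $\delta/2\le\ufp(\Delta)$, and
\[
|r|\le\frac\delta\uu-\frac\delta2+|\Delta|<\Big(\frac2\uu-1\Big)\ufp(\Delta)+2\ufp(\Delta).
\]
This contradicts the hypothesis.
\end{proof}

\begin{theorem}\label{th:main}
Let $p$ have degree $n\ge1$ and coefficients in $\F$, and let $x\in\F$. Assume that no underflow or overflow occurs. If
\[
\cond(p,x)+1\le\frac{1-7n\uu}{C_n\,\uu},
\qquad C_n=\min\Big\{2n^2+n-2,\ \frac{72}{49}(n+3)^2\Big\},
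\]
then $\CH(p,x)$ is a faithful rounding of $p(x)$.
\end{theorem}

\begin{proof}
The hypothesis implies $7n\uu<1$ and $p(x)\ne0$. Since $4\uu^2$ is a power of two, Lemmas~\ref{lem:Delta} and~\ref{lem:E} give $\ufp(\Delta)\le C_n\eta^2H\uu^2$. By Lemma~\ref{lem:H},
\[
\ufp(\Delta)\le\frac{C_n\uu^2(\cond(p,x)+1)\,|p(x)|}{2(1-6n\uu)}
\le\frac{1-7n\uu}{2(1-6n\uu)}\,\uu|p(x)|\le\frac{\uu|p(x)|}{2+\uu}.
\]
Lemma~\ref{lem:faith} now applies with $r=p(x)$.
\end{proof}

\begin{remark}
Condition (\ref{eq:old}) implies (\ref{eq:new}) for every degree and precision. Indeed it gives $1\le\cond(p,x)<1/(8n^2\uu)$. Thus $\cond(p,x)+1<1/(4n^2\uu)$, and $n\uu\le1/16$ because $\uu$ is a power of two. Since $C_n\le17n^2/8$, the right-hand side of (\ref{eq:new}) is at least $9/(34n^2\uu)$.
\end{remark}

\section{Unfaithful evaluations close to the bound}\label{sec:ex}

We now build an evaluation in which $\pi_k$, $\sigma_k$ and the rounding errors in $m_k$ and $\hc_k$ are nearly maximal and of the same sign at almost every step. The last two coefficients then place $p(x)$ just above a floating point number.

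\begin{theorem}\label{th:ex}
Let $n\ge3$, and let $\eps\le\frac14$, $\xi$ and $D$ be powers of two such that
\begin{gather}
2n\uu\le\eps\xi,\qquad n\xi^2\le\eps\uu,\label{eq:xi}\\
2n\le D\le4U\big((1-\eps)(n-2)\big)-10n.\label{eq:D}
\end{gather}
Then $x=1+\xi\in\F$, and there is a polynomial $p$ of degree $n$ with coefficients in $\F$ such that $\CH(p,x)$ is not a faithful rounding of $p(x)$ and
\[
\cond(p,x)\le\frac{1+\eps/(2n)}{(D-n)\,\uu}.
\]
\end{theorem}

\begin{proof}
Put $\beta=1-\eps$ and $q=4n\uu^2$. From (\ref{eq:xi}) we get
\[
\uu/\xi\le\eps/(2n),\qquad 2n\xi\le\eps^2/n,\qquad x^n\le1+\eps/2,\qquad 64n^3\uu\le\eps .
\]
In particular $\xi$ and $\uu/\xi$ are multiples of $2\uu$, and $x\in\F$.

\emph{The Horner iteration.} For $0\le k\le n$ let $v_k=1+\uu/\xi-(n-k)\xi\in\F\cap[1,2)$. Take $b_0=v_0$, and suppose that $b_1,\dots,b_{n-1}\in(0,\uu)$. Since $v_{k-1}x=v_k+\uu-(n-k+1)\xi^2$, Algorithm~\ref{alg} produces
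\[
h_k=v_k,\qquad\pi_k=\uu-(n-k+1)\xi^2\in[\uu-\eps\uu,\uu)\qquad(1\le k\le n),
\]
and $s_k=v_k$, $\sigma_k=b_k$ for $1\le k<n$. Take $b_n=R-v_n$, where $R\in[0,1)$ is a multiple of $2\uu$ to be chosen later. Then $b_n\in\F$, $s_n=R$, $\sigma_n=0$ and $d_n=\pi_n$.

\emph{The correcting term.} For $1\le k<n$ let $z_k=2\beta k\uu$ and $q_k=2\uu\ufp(z_k)\in[2\uu^2,q]$. The number $z_k>\uu$ is a multiple of $2\eps\uu$. So the floating point numbers in $[z_k,z_k+2\eps\uu]$ are exactly the multiples of $q_k$. Moreover $q_k/\xi$ is a power of two not exceeding $2\eps\uu$, so $z_k\xi$ is a multiple of $q_k$. We prescribe the values
\[
\hc_k=z_k+j_kq_k,\qquad e_k=\max(0,\,q_k/2-2\uu^2).
\]
Here $j_k=1/(2\xi)-1$ for $k\le n-2$, and $j_{n-1}$ is for now any integer with $0\le j_{n-1}q_{n-1}<\eps\uu$. Then $\hc_k\in\F$, and
\[
\hc_k+e_k\in[z_k,z_k+\eps\uu),\qquad m_{k+1}=\hc_k\otimes x\in[z_k,z_k+2\eps\uu].
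\]
With $m_1=0$, define for $1\le k<n$
\[
d_k=\hc_k+e_k-m_k,\qquad b_k=d_k-\pi_k.
\]
The number $d_k$ is a multiple of $2\uu^2$ in $[2\uu-4\eps\uu,\,2\uu-\eps\uu)$, and $b_k$ is a multiple of $\uu^2$ in $(0,\uu)$. Both therefore belong to $\F$. It follows that $\pi_k\oplus\sigma_k=d_k$ exactly and that $m_k\oplus d_k=\fl(\hc_k+e_k)=\hc_k$. So the algorithm computes the prescribed values.

\emph{The accumulated error.} For $k\le n-2$ we have $\hc_kx=\hc_k+z_k\xi+(\frac12-\xi)q_k$, so this product is rounded down by $(\frac12-\xi)q_k$. By (\ref{eq:Delta}),
\begin{equation}\label{eq:c}
c=\hc_{n-1}x+\pi_n+\Delta_0,\qquad
\Delta_0=\sum_{k=1}^{n-1}e_kx^{n-k}+\sum_{k=1}^{n-2}\Big(\frac12-\xi\Big)q_kx^{n-k-1}.
\end{equation}
Now $q_k=4\uu^2\ufp(\beta k)$, $1-\xi\ge\beta$, and $\beta\sum_{k=1}^{n-2}\ufp(\beta k)\ge U(\beta(n-2))$. Also, the two roundings that produce $m_n$ and $\hc_n$ act on numbers below $2n\uu$, so each has error at most $q/2$. Hence
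\begin{equation}\label{eq:Delta0}
\Delta_0\ge\big(4U(\beta(n-2))-2n\big)\uu^2,\qquad \hc_n\le c-\Delta_0+q.
\end{equation}
Finally $c=\sum_kd_kx^{n-k}$ lies in $(0,2n\uu)$.

\emph{The final rounding.} So far $D$ has not been used. By (\ref{eq:D}), (\ref{eq:Delta0}) and (\ref{eq:U}), we have $\Delta_0\ge D\uu^2+2q$ and $D\le\frac32n^2$. As $j_{n-1}$ runs through its range, (\ref{eq:c}) shows that $c$ increases in steps $q_{n-1}x\le q$, by at least $\eps\uu-q\ge2D\uu^2$ in total. We can thus fix $j_{n-1}$ so that $f_0\le c<f_0+q$ for some positive multiple $f_0$ of $2D\uu^2$. Then $\hc_n<f_0-D\uu^2$ by (\ref{eq:Delta0}).

Choose $R=2(D-n)\uu$ and let $f=R+f_0$. This number is a multiple of $2D\uu^2$ in $(D\uu,2D\uu)$, where the spacing of $\F$ is $2D\uu^2$. So $f\in\F$. We have $p(x)=R+c\ge f$, whereas $s_n+\hc_n<f-D\uu^2$ forces $\br<f$. Hence $\br$ is not faithful.

Only $b_n$ is negative, so $\cond(p,x)=1+2(v_n-R)/p(x)\le2v_n/R$. This gives the stated bound.
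\end{proof}

Let $K(n,\uu)$ be the infimum of $\cond(p,x)$ over all evaluations of degree $n$ for which \CH{} is not faithful. This is the largest possible \emph{a priori} threshold on the condition number.

\begin{corollary}\label{cor:opt}
\begin{enumerate}[i)]
\item If $n\to\infty$ and $n^3\uu\to0$, then
\[
\frac{49}{72}-o(1)\le n^2\uu\,K(n,\uu)\le\frac{25}{18}+o(1).
\]
\item If $n=\lceil7\cdot2^j/6\rceil+7$ with $j\to\infty$, and $128n^6\uu\le1$, then $n^2\uu\,K(n,\uu)\to49/72$.
\item Theorem~\ref{th:acc} is false with any constant smaller than $3/4$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds on $K$ follow from Theorem~\ref{th:main}. For the upper bounds, note that a power of two $\xi$ satisfying (\ref{eq:xi}) exists whenever $\eps^3\ge16n^3\uu$.

i) We can let $\eps\to0$. Put $N=(1-\eps)(n-2)-6\sim n$. Since $U(N+6)\ge U(N)+3N$, the number $D=4\ufp(U(N))$ satisfies (\ref{eq:D}) for large $n$. By (\ref{eq:U}), $D\ge\frac{18}{25}N^2$.

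ii) Take $\eps=\ufp(1/n)$ and $Y=2^j$. Then $(1-\eps)(n-2)\ge7Y/6+4$, so $4U((1-\eps)(n-2))\ge2Y^2+16Y$. For large $j$ we may therefore take $D=2Y^2\sim\frac{72}{49}n^2$.

iii) Use the construction with $R=0$, $j_{n-1}=0$, $n=\lceil4\cdot2^j/3\rceil$, $n^3\uu\to0$ and $\eps\to0$. Then $\br=\hc_n$, $0<p(x)<2n\uu$ and $\tp(x)\to2$. By (\ref{eq:Delta0}), $p(x)-\br\ge(\frac32-o(1))n^2\uu^2$.
\end{proof}

\section{Numerical values}\label{sec:num}

Table~\ref{tab} compares the two sufficient conditions for $\uu=2^{-53}$. All numbers in this section are obtained from the formulas above; they are not measurements.

\begin{table}[ht]
\caption{Bounds on $\cond(p,x)$ that guarantee a faithful result in double precision, truncated to three digits.}\label{tab}
\begin{center}
\begin{tabular}{cccccc}
$n$&10&100&200&500&608\\\hline
Condition (\ref{eq:old})&$1.12\cdot10^{13}$&$1.12\cdot10^{11}$&$2.81\cdot10^{10}$&$4.50\cdot10^{9}$&$3.04\cdot10^{9}$\\
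Theorem~\ref{th:main}&$4.33\cdot10^{13}$&$5.77\cdot10^{11}$&$1.48\cdot10^{11}$&$2.42\cdot10^{10}$&$1.64\cdot10^{10}$
\end{tabular}
\end{center}
\end{table}

The hypotheses of Theorem~\ref{th:ex} hold for $n=608$, $\eps=2^{-7}$, $\xi=2^{-35}$ and $D=2^{19}$. This example stays far from underflow and overflow. Together with Theorem~\ref{th:main} it gives
\[
1.64\cdot10^{10}\le K(608,2^{-53})\le1.72\cdot10^{10}.
\]
For this degree, the new condition is within $5\%$ of the best possible one.

\section{Conclusion}

Without underflow or overflow, the compensated Horner algorithm is faithful up to a condition number of about $49/(72(n+3)^2\uu)$. No larger leading constant works for all degrees and precisions. In particular, the quadratic dependence on the degree is a property of the algorithm itself.

We have determined the asymptotic value of $K(n,\uu)$ along one sequence of degrees. For general large degrees with $n^3\uu\to0$, we locate it only within a factor $100/49+o(1)$. Its exact dependence on the position of $n$ between two powers of two remains open, as does the effect of underflow.

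\appendix
\section{Appendix: proof of Lemma~\ref{lem:cont}}

The symbols introduced here are local to the Appendix. If $\nu=0$, then $F=w\ufp(H/w)\,U(N)$, and i) follows from (\ref{eq:U}). From now on $\ell=|\nu|>0$.

\subsection{Normalization}

Replace $t$, $w$, $A$, $F$, $G$ by $\ell t$, $w/H$, $\ell A/H$, $\ell^2F/H$, $\ell^2G/H$, and write $[y]=\ell\ufp(y/\ell)$. Then $w(t)=w(0)e^{\pm t}$, and
\[
g=\ufp(1/w),\qquad A(t)=\int_0^tgw,\qquad y=A/w,\qquad F=F(T)=\int_0^Tw\,[y].
\]
In the claims, $HN^2$ becomes $T^2$, and $G$ ranges over $2^\Z\ell^2w(T)$. Multiplying $w$ by a power of two changes neither $A$, nor $F$, nor this set. We may thus assume $g=1$ at one time of our choice.

Let $Y$ be the maximum of $[y]$ on $[0,T]$, and let $\tau$ be the first time at which $y=Y$. Put
\[
s=T-\tau,\qquad\alpha=A(\tau)=Yw(\tau),\qquad z=1-e^{-\tau},\qquad Q=Y^2w(T).
\]
Then $G\in2^\Z Q$.

Fix $B>0$. By (\ref{eq:psi}), on any interval of length $\ln2$ the functions $gw$ and $w[B/w]/B$ are rearrangements of $e^{-t}$ on $[0,\ln2]$, whose integral is $\frac12$. For $t=m\ln2+r$, with $m\ge0$ an integer and $0\le r\le\ln2$, this gives
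\begin{equation}\label{eq:A}
A(t)\le m/2+1-e^{-r}\le0.7214\,t+0.0431 .
\end{equation}
For the last inequality, put $a=1/(2\ln2)<0.7214$; the maximum of $1-e^{-r}-ar$ is $1-a+a\ln a<0.0431$. In particular, $\alpha\le z$ when $\tau\le\ln2$. Taking $B=A(T)$, we also get
\begin{equation}\label{eq:step}
F(T)\le F(T-\ln2)+A(T)/2\qquad(T\ge\ln2).
\end{equation}

The next two subsections prove, for each sign of $\nu$, that
\begin{equation}\label{eq:mid}
F\le\omega T^2\quad(0.1\le T\le\ln2),\qquad F\le0.35\,T^2\quad(\ln2\le T\le2\ln2).
\end{equation}

\subsection{Decreasing weight}

Here $y'=g+y$ is positive and increasing. So $\varphi=w/y'$ is a positive decreasing function of $y$, and
\[
F=\int_0^{y(T)}\varphi\,[y]\,dy,\qquad\int_0^TA\,dt=\int_0^{y(T)}\varphi\,y\,dy.
\]
By (\ref{eq:U}), $\int_0^v[y]\,dy\le\frac34\int_0^vy\,dy$ for all $v>0$. Since $\varphi$ is a positive mixture of indicator functions of intervals $[0,v]$, it follows that $F\le\frac34\int_0^TA\,dt$.

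For $0.1\le T\le\ln2$, (\ref{eq:A}) gives
\[
F\le\tfrac34(T-1+e^{-T})\le\tfrac38T^2(1-T/3+T^2/12)<0.363\,T^2.
\]
For $T\ge\ln2$ it gives $F\le\frac34(0.3607+0.0431/\ln2)T^2<0.32\,T^2$. As $\omega>0.3673$, this proves (\ref{eq:mid}).

We record one more bound. The mean of $[y]$ over $0\le y\le Y$ is $Y/3$. Chebyshev's integral inequality, for the decreasing $\varphi$ and the nondecreasing $[y]$, yields $F(\tau)\le\frac Y3\int_0^\tau w$. Adding $Y\int_\tau^Tw$, we get
\begin{equation}\label{eq:dec}
F\le\alpha J_-,\qquad J_-=(e^\tau-1)/3+1-e^{-s}.
\end{equation}

\subsection{Increasing weight}

Normalize so that $g(0)=1$, that is, $\frac12<w(0)\le1$. Then $v:=w(\tau)\le e^\tau$. Also $y'=g-y\le1-y$, so $y(t)\le1-e^{-t}$ and $Y\le z$. For $j\ge1$, let $t_j$ be the first time at which $y=2^{-j}Y$. Then $e^{t_j}\ge1+2^{-j}Y$, and so
\[
\int_{t_j}^\tau w=v(1-e^{t_j-\tau})\le v\big(z-(1-z)2^{-j}Y\big).
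\]
For $t<\tau$ we have $[y(t)]\le\sum_{j\ge1:\,t_j\le t}2^{-j-1}Y$, and for $t\ge\tau$ we have $[y(t)]\le Y$. Integrating against $w$ gives
\begin{equation}\label{eq:inc}
F\le\alpha\big(J_+-(1-z)Y/6\big),\qquad J_+=e^s-1+z/2.
\end{equation}

Suppose first that $\tau\le\ln2$, and write $\alpha=\theta z$ with $0<\theta\le1$. Then $Y=\alpha/v\ge\theta z(1-z)$.

If $z\le\frac14$, we also have $\theta v\le1$, that is, $Y\ge\theta^2z$. This is clear for $v\le1$. For $1<v\le\frac43$, the function $g$ drops from $1$ to $\frac12$ when $w$ crosses $1$, and $w(0)=v(1-z)$. Hence
\[
\alpha=1-w(0)+\frac{v-1}2=z-(v-1)\Big(\frac12-z\Big)\le z(2-v)\le\frac zv.
\]

Insert either lower bound for $Y$ in (\ref{eq:inc}). The resulting expression increases with $\theta\in[0,1]$, so
\begin{equation}\label{eq:rho}
F\le z(e^s-1)+\rho z^2,\qquad\rho=\frac12-\frac{(1-z)^i}6.
\end{equation}
Here $i=2$ is always allowed, and $i=1$ is allowed if $z\le\frac14$. Since $e^s=e^T(1-z)$, completing the square gives
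\begin{equation}\label{eq:S}
F\le z(e^T-1)-z^2(e^T-\rho)\le\frac{(e^T-1)^2}{4(e^T-\rho)}=\frac{S(T)\,T^2}{1-\rho e^{-T}}.
\end{equation}
Here $S(T)=\sinh^2(T/2)/T^2=\frac14+\frac{T^2}{48}+\cdots$ is convex, and $S'\le0.031$ on $[0,\ln2]$.

\emph{Range $0.1\le T\le\ln2$.} Take $i=1$ on $[0.1,\ln\frac43]$ and $i=2$ on $[\ln\frac43,\ln2]$. The last denominator in (\ref{eq:S}) is at least
\[
V_i(T)=1-e^{-T}/2+e^{-(i+1)T}/6.
\]
On the respective intervals $V_i'\ge0.16$, so $\omega V_i-S$ is increasing. At the left endpoints,
\[
S(0.1)<0.2503<0.2512<\omega V_1(0.1),\qquad
S(\ln\tfrac43)<0.252<0.255<\omega V_2(\ln\tfrac43).
\]
Thus $F\le\omega T^2$.

\emph{Range $\ln2\le T\le2\ln2$.} Put $B=e^T-\frac12$. If $\tau\le\ln2$, then (\ref{eq:S}) gives $F\le(e^T-1)^2/(4B)$. If $\tau>\ln2$, then (\ref{eq:A}) and (\ref{eq:inc}) give
\[
F\le\Big(\frac32-2e^{-\tau}\Big)\Big(Be^{-\tau}-\frac12\Big)\le\frac{(3B-2)^2}{32B}\le\frac{289}{288}\cdot\frac{(e^T-1)^2}{4B},
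\]
because $3B-2\le\frac{17}6(e^T-1)$ for $e^T\le4$. It remains to check that $\frac{289}{288}S(T)\le0.35(1-e^{-T}/2)$. The left side is convex and the right side is concave, so the endpoints suffice. There the left side is below $0.262$ and $0.294$, while the right side equals $0.2625$ and $0.30625$. This proves (\ref{eq:mid}).

\subsection{Large values of $T$}

Let $P(T)=0.261\,T^2+0.212\,T-0.1$. On $[\ln2,2\ln2]$ we have $0.35\,T^2\le P(T)$, since the difference $P(T)-0.35\,T^2$ is concave and positive at both endpoints. For $T\ge2\ln2$, (\ref{eq:A}) gives
\[
P(T)-P(T-\ln2)\ge0.3618\,T+0.0215\ge A(T)/2.
\]
By (\ref{eq:mid}), (\ref{eq:step}) and induction, $F\le P(T)$ for all $T\ge\ln2$. The ratio $P(T)/T^2$ decreases for $T\ge1$. It is below $0.362$ at $2\ln2$ and below $0.326$ at $2.7$. Together with (\ref{eq:mid}), this proves ii) and iii), and hence i) for $T\ge0.1$.

\subsection{Small values of $T$}

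Let $T<0.1$. We may assume $F>\omega T^2$, since otherwise i) is immediate. We prove, in this order,
\[
\text{(a) } F\le\tau^2/3+\tau s,\qquad\text{(b) } Q\le\tau^2,\qquad\text{(c) } Q>F.
\]
Statement (a) reads $F\le\tau(T-\frac23\tau)$. It gives $F\le\frac38T^2$ and, with $F>\omega T^2$,
\begin{equation}\label{eq:window}
\tfrac9{14}T<\tau<\tfrac67T.
\end{equation}
If $G\in2^\Z Q$ and $G\le F$, then (c), (b) and (\ref{eq:window}) give $G\le Q/2\le\tau^2/2<\omega T^2$. So the three statements finish the proof. We use the bound $2\sinh(t/2)\le te^{t^2/24}$ for $t\ge0$ throughout.

\medskip\noindent\emph{Decreasing weight.} Normalize so that $g(\tau)=1$. Then $w(\tau)\le1$, and $y'\le1+y$ on $[0,\tau]$. Hence $\alpha\le Y\le e^\tau-1$.

(a) From (\ref{eq:dec}) and $\alpha\le z$,
\[
F\le\frac{\tau^2}3e^{\tau^2/12}+\tau s\,e^{-T/2+T^2/24}
\le\frac{\tau^2}3+\tau s+\tau T\Big(\frac{T^2}{30}-\frac s3\Big).
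\]
If $s<T^2/10$, the right-hand side is below $0.35\,T^2$, which is excluded. So $s\ge T^2/10$, and (a) follows.

(b) Since $s>T/7$, we have $Q=Y\alpha e^{-s}\le(e^\tau-1)ze^{-s}\le\tau^2e^{\tau^2/12-s}\le\tau^2$.

(c) Suppose $Q\le F$. Then $\alpha^2e^{-s}\le Q\le\alpha J_-$, so $F\le J_-^2e^s$. By (\ref{eq:window}), $J_-\le0.351\,\tau+s\le0.583\,T$ and $e^s\le e^{1/28}$. Hence $F<0.353\,T^2$, a contradiction.

\medskip\noindent\emph{Increasing weight.} We keep the normalization $g(0)=1$.

(a) Use (\ref{eq:rho}) with $i=1$. Since $\tau\ge z+z^2/2$, we have $\rho z^2=(\frac13+\frac z6)z^2\le\tau^2/3$. Therefore
\[
F\le\tau^2/3+\tau s\,e^{(s-\tau)/2+T^2/24}.
\]
If $\tau\le0.55\,T$, this is at most $(0.101+1.052/4)T^2<\omega T^2$, which is excluded. So $\tau>0.55\,T$, the exponent is negative, and (a) follows.

(b) Since $\tau-s>2T/7$, we have $Q=Y\alpha e^s\le z^2e^s\le\tau^2e^{s-\tau+\tau^2/12}\le\tau^2$.

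(c) Suppose $Q\le F$. Then (\ref{eq:inc}) gives $Y\le Y_*:=J_+/(e^s+e^{-\tau}/6)$. Since $\alpha\le e^\tau Y$, it also gives $F\le e^\tau Y(J_+-e^{-\tau}Y/6)$. This expression increases with $Y$ on $[0,Y_*]$, and $J_+\le1.02\,s+\tau/2$. Hence
\[
F\le\frac{e^{\tau-s}J_+^2}{(1+e^{-T}/6)^2}\le\frac{e^{\tau-s}(1.02\,s+\tau/2)^2}{1.15^2}.
\]
For fixed $T<0.1$, the last numerator decreases with $\tau$. By (\ref{eq:window}) we may evaluate it at $\tau=9T/14$, and we obtain
\[
F\le\frac{e^{1/35}(24/35)^2}{1.15^2}\,T^2<0.366\,T^2<\omega T^2.
\]
This contradiction completes the proof of Lemma~\ref{lem:cont}.\qed

\end{document}
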